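# A Four-Point Proof of Lagrangian Stability and Global Optimality for Quadratic Minimization Over Euclidean Balls and Spheres

Claude

*Autonomous unpublished manuscript*

We give a short proof that minimizing a quadratic function over a Euclidean ball or sphere of positive radius has no duality gap when the constraint is written with the squared norm. The multiplier is defined by a formula, and is verified by observing that a quadratic polynomial on a line cannot fall, rise and fall again. Uniqueness of the dual solution, the global optimality conditions and the description of the solution sets follow. These results are known; the contribution is the proof.

*Keywords:* nonconvex quadratic minimization, trust-region subproblem, Lagrangian duality, global optimality conditions.

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix with $n\ge1$, let $b\in\mathbb R^n$ and let $r>0$. Put

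$$f(x)=\tfrac12x^TAx+b^Tx,\qquad q(x)=\tfrac12(\|x\|^2-r^2).$$

We consider the problems

$$(Q_1)\qquad \alpha_1=\min\{f(x):\ q(x)\le0\},$$

$$(Q_2)\qquad \alpha_2=\min\{f(x):\ q(x)=0\}.$$

Pham Dinh Tao and Le Thi Hoai An [8] proved that both problems are *stable*: the Lagrangian dual has the same value as the primal, and it has exactly one solution. They characterized this solution and deduced necessary and sufficient conditions for global optimality. We prove all of these statements, and show that the dual solution for $(Q_i)$ is

$$\lambda^*=\inf_{\|x\|<r}\ \frac{2\,(f(x)-\alpha_i)}{r^2-\|x\|^2}.\tag{1.1}$$

Several proofs of stability are available.

- The proof in [8] diagonalizes $A$, computes the dual function and its subdifferential, and treats the singular "hard case" separately.
- The short classical route is through the optimality conditions of Gay [3] and Sorensen [10]; see also [6]. It takes a minimizer and applies the multiplier rule, with its sign condition for the ball. It then distinguishes interior from boundary minimizers, obtains semi-definiteness along chords of the sphere, and reaches the tangent directions by a limit.
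- Flippo and Jansen [2] use the smallest eigenvalue of $A$ to pass to an equivalent convex problem, to which convex duality applies.
- One can invoke the S-lemma [9] and its version with equality [13], or the topological minimax theorem of Tuy and Tuan [11]. The difficulty then lies in the result invoked.

Our proof that there is no gap (Proposition 3.1 and Theorem 3.2) consists of one sign count at four collinear points and one infimum. It uses no minimizer, multiplier rule, eigenvalue, limiting direction, separation theorem or minimax theorem. It has no hard case, and the ball needs just one more sentence than the sphere. This is the sense in which it is simpler.

Two earlier ideas are closest to ours. Placing a multiplier between the values of a quotient on the positive and on the negative vectors is the device of the Krein–Šmul'jan theorem on pairs of Hermitian forms ([5]; see [1], [4]). The role of separation was identified by Nguyen and Sheu ([7]; see [12, Theorem 4 and Lemma 5]). They showed that, for a quadratic constraint function taking both signs, the S-lemma with equality fails exactly when the constraint surface separates the set where the objective is negative. They also showed that only a hyperplane can do this.

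Proposition 3.1 can be deduced from these results, and we claim neither idea. What we add is its direct verification by the sign count, which needs no homogenization or normal form, and the resulting common treatment of $(Q_1)$ and $(Q_2)$. Restricting a quadratic to a line is itself a standard step. We have not consulted the full texts of [5], [7] and [11], so we cannot exclude that a similar count occurs there. No cited result is used in our proofs.

Section 2 illustrates (1.1). Section 3 proves stability, then the optimality conditions, and finally describes the solution sets.

## 2. Examples

Throughout, $\lambda_1$ denotes the smallest eigenvalue of $A$.

*Linear objective.* Let $A=0$ and $b\ne0$, so that $\alpha_1=\alpha_2=-r\|b\|$. The quotient in (1.1) is at least $2\|b\|/(r+\|x\|)$, with equality when $x$ is a nonnegative multiple of $-b$. Hence $\lambda^*=\|b\|/r$, and the infimum is not attained.

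*Homogeneous objective.* Let $b=0$, so that $\alpha_2=\lambda_1r^2/2$. For $(Q_2)$ the quotient equals

$$-\lambda_1+\frac{x^T(A-\lambda_1I)x}{r^2-\|x\|^2},$$

and $\lambda^*=-\lambda_1$. The same holds for $(Q_1)$ if $\lambda_1\le0$. If $\lambda_1>0$, then $\alpha_1=0$ and (1.1) gives $\lambda^*=0$ for $(Q_1)$.

## 3. Lagrangian stability and global optimality for $(Q_1)$ and $(Q_2)$

### 3.1. Absence of a duality gap

Fix $i\in\{1,2\}$. Let $E_i$ be the feasible set of $(Q_i)$, and put $\Lambda_1=[0,+\infty[$ and $\Lambda_2=\mathbb R$. Define

$$L(x,\lambda)=f(x)+\lambda q(x),\qquad g(\lambda)=\inf_{x\in\mathbb R^n}L(x,\lambda).$$

The dual problem is

$$(D_i)\qquad \beta_i=\sup\{g(\lambda):\ \lambda\in\Lambda_i\}.$$

We write $\mathcal Q_i$ and $\mathcal D_i$ for the solution sets of $(Q_i)$ and $(D_i)$. For $x\in E_i$ and $\lambda\in\Lambda_i$ we have $\lambda q(x)\le0$, so

$$g(\lambda)\le L(x,\lambda)\le f(x).\tag{3.1}$$

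In particular $\beta_i\le\alpha_i$.

For $\|z\|\ne r$, let $\rho(z)=(\alpha_i-f(z))/q(z)$ be the quotient in (1.1). Then

$$L(z,\lambda)-\alpha_i=q(z)\,(\lambda-\rho(z)).\tag{3.2}$$

**Proposition 3.1.** *If $\|x\|<r<\|y\|$, then $\rho(y)\le\rho(x)$.*

**Proof.** Otherwise choose $\lambda$ with $\rho(x)<\lambda<\rho(y)$. By (3.2), the function $h=L(\cdot,\lambda)-\alpha_i$ is negative at $x$ and at $y$. On the sphere, $h=f-\alpha_i\ge0$.

Since $x$ is inside the sphere and $y$ is outside, the line through them meets the sphere at two points $u,v$, in the order $u,x,v,y$. Thus

$$h(u)>h(x)<h(v)>h(y).$$

But on this line $h$ is a polynomial of degree at most two, so it cannot fall, rise and fall again. □

**Theorem 3.2.** *The number $\lambda^*=\inf_{\|x\|<r}\rho(x)$ is finite and belongs to $\Lambda_i$, and*

$$g(\lambda^*)=\beta_i=\alpha_i.$$

**Proof.** By Proposition 3.1, $\rho(y)\le\lambda^*\le\rho(x)$ whenever $\|x\|<r<\|y\|$. Hence $\lambda^*$ is finite, and (3.2) gives $L(\cdot,\lambda^*)\ge\alpha_i$ off the sphere. On the sphere, $L(\cdot,\lambda^*)=f\ge\alpha_i$. If $i=1$, then $f\ge\alpha_1$ inside the ball as well, so $\rho\ge0$ there and $\lambda^*\ge0$. Therefore $\alpha_i\le g(\lambda^*)\le\beta_i\le\alpha_i$. □

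**Remark 3.3.** The two proofs hold unchanged in any nonzero real inner product space, for any $f$ whose restriction to each line is a polynomial of degree at most two. One only has to assume that $\alpha_i=\inf_{E_i}f$ is finite; it need not be attained.

The squared norm in $q$ is what makes $h$ quadratic. With $\|x\|-r$ in its place, the dual value is $-\infty$ whenever $\lambda_1<0$, as noted in [8, Remark 3.5].

### 3.2. Global optimality conditions and uniqueness of the multiplier

We return to $\mathbb R^n$, where $\mathcal Q_i\neq\emptyset$ by compactness. The remaining steps are the usual consequences of a zero gap.

**Theorem 3.4.** *Let $x\in\mathbb R^n$ and $\lambda\in\Lambda_i$. Then $x\in\mathcal Q_i$ and $\lambda\in\mathcal D_i$ if and only if*

(i) *$A+\lambda I$ is positive semi-definite,*

(ii) *$(A+\lambda I)x=-b$,*

(iii) *$x\in E_i$ and $\lambda(\|x\|-r)=0$.*

**Proof.** Both sides require $x\in E_i$, so assume this. Since $g(\lambda)\le\beta_i=\alpha_i\le f(x)$, the points $x$ and $\lambda$ are both optimal exactly when $g(\lambda)=f(x)$. This means that both inequalities in (3.1) are equalities.

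The second equality is $\lambda q(x)=0$, which is (iii). The first says that $x$ minimizes $L(\cdot,\lambda)$ over $\mathbb R^n$. Now

$$L(x+td,\lambda)-L(x,\lambda)=t\,d^T\big((A+\lambda I)x+b\big)+\tfrac12t^2\,d^T(A+\lambda I)d,$$

and this is nonnegative for all $t\in\mathbb R$ and $d\in\mathbb R^n$ exactly when (i) and (ii) hold. □

**Corollary 3.5.** *We have $\mathcal D_i=\{\lambda^*\}$ and*

$$\mathcal Q_i=\{x\in E_i:\ x\text{ minimizes }L(\cdot,\lambda^*)\text{ over }\mathbb R^n,\ \ \lambda^*(\|x\|-r)=0\}.$$

*A point $x$ solves $(Q_i)$ if and only if (i)–(iii) hold for some $\lambda\in\Lambda_i$. This $\lambda$ is unique and equals $\lambda^*$.*

**Proof.** Theorem 3.2 gives $\lambda^*\in\mathcal D_i$. Fix $x\in\mathcal Q_i$. For every $\lambda\in\mathcal D_i$, conditions (iii) and (ii) give

$$\lambda r^2=\lambda\|x\|^2=-x^T(Ax+b).$$

This determines $\lambda$, so $\mathcal D_i=\{\lambda^*\}$. The other assertions follow from Theorem 3.4 and its proof. □

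Theorem 3.2 and Corollary 3.5 contain Theorems 3.3(i), 3.8(i), 3.10 and 3.11 and Corollaries 3.4 and 3.9 of [8].

### 3.3. Structure of the primal and dual solution sets

Eigenvalues are needed only to state the explicit form of the solutions. Put

$$N=\operatorname{Ker}(A-\lambda_1I),\qquad x^+=-(A-\lambda_1I)^+b,$$

where $(\cdot)^+$ is the pseudo-inverse. For $\lambda>-\lambda_1$, put $x(\lambda)=-(A+\lambda I)^{-1}b$.

**Proposition 3.6.** *We have $\lambda^*\ge-\lambda_1$. Moreover, let $\lambda\in\Lambda_i$.*

1. *Suppose $\lambda>-\lambda_1$. Then $\lambda=\lambda^*$ if and only if $\|x(\lambda)\|=r$, except that for $i=1$ and $\lambda=0$ the condition is $\|x(0)\|\le r$. When $\lambda=\lambda^*$, we have $\mathcal Q_i=\{x(\lambda)\}$.*

2. *Suppose $\lambda=-\lambda_1$. Then $\lambda=\lambda^*$ if and only if $b\perp N$ and $\|x^+\|\le r$. When $\lambda=\lambda^*$, we have*
$$\mathcal Q_i=\{x^++w:\ w\in N,\ \|x^+\|^2+\|w\|^2=r^2\},$$
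*except that for $i=1$ and $\lambda=0$ the equation $\|x^+\|^2+\|w\|^2=r^2$ becomes $\|x^+\|^2+\|w\|^2\le r^2$.*

**Proof.** By Theorem 3.4 and Corollary 3.5, $\lambda=\lambda^*$ exactly when some $x$ satisfies (i)–(iii), and these $x$ then form $\mathcal Q_i$. Condition (i) means $\lambda\ge-\lambda_1$. Condition (iii) means $\|x\|=r$, except for $i=1$ and $\lambda=0$, when it means $\|x\|\le r$.

If $\lambda>-\lambda_1$, the only solution of (ii) is $x(\lambda)$. This proves the first assertion.

If $\lambda=-\lambda_1$, then (ii) is solvable exactly when $b\perp N$, and its solutions are then $x^++w$ with $w\in N$. Since $x^+\perp N$ and $N\ne\{0\}$, their squared norms $\|x^+\|^2+\|w\|^2$ fill the interval $[\,\|x^+\|^2,+\infty[$. This proves the second assertion. □

**Remark 3.7.** Proposition 3.6 gives the remaining parts of Theorems 3.3 and 3.8 of [8]. Here the statement about $\lambda^*=0$ in Theorem 3.3(ii) is read as an exception to the criterion preceding it, and $x^*$ in Theorem 3.8(iii) is read as $x^+$.

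It also shows that a finite $\mathcal Q_1$ need not be a singleton, contrary to the first sentence of [8, Corollary 3.16]. If $b=0$ and $\lambda_1$ is negative and simple, then $\mathcal Q_1$ has exactly two points.

## Conclusion

For quadratic minimization over a ball or a sphere, the absence of a duality gap reduces to the behaviour of a quadratic polynomial at four points of a line. Uniqueness of the multiplier, the global optimality conditions and the form of the solution sets then follow by elementary linear algebra. Formula (1.1) involves the optimal value, so it serves to prove these facts and is not by itself an algorithm.
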